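\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\Tr}{\mathcal{T}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Un}{\mathcal{U}}
\newcommand{\Ov}{\mathcal{O}}
\newcommand{\link}{\mathrm{link}}
\newcommand{\base}{\mathrm{base}}
\newcommand{\tp}{\mathrm{top}}
\newcommand{\goal}{\mathrm{goal}}

\title{Compiling Hypothesis Founded Semantics into Monotone Circuits Requires Nearly Cubic Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hypothesis founded semantics of Loyer, Spyratos and Stamate, a server combines incomplete facts by repeatedly applying its rules and accepting the part of a hypothesis that the rules support. We determine the exponent of the worst-case cost of compiling this process into a monotone Boolean circuit. Consider ground programs of size $N$ over a fixed finite distributive bilattice, with hypotheses that assume nothing about the source facts. Unrolling the semantics gives $O(N^3)$ gates. We prove that, for every $\varepsilon>0$, there are explicit programs that require $\Omega(N^{3-\varepsilon})$ gates. The lower bound is unconditional and already holds for the well-founded semantics, when source facts may be unknown. It also applies to rewriting into non-recursive Fitting programs, with negation allowed, and to monotone circuits that solve B\"uchi games on a fixed arena.
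\end{abstract}

\section{Introduction}

A server that integrates information usually keeps its rules for a long time, while the reports of its sources change. It is therefore natural to \emph{compile} the rules: to replace them, once and for all, by a fixed sequence of logical operations that turns any collection of reports into a decision.

We study compilation in the framework of Loyer, Spyratos and Stamate \cite{LSS}. There the server has a logic program and a \emph{hypothesis}, which assigns assumed values to atoms. The largest part of the hypothesis that the program confirms is called its \emph{support}. The semantics is obtained by applying the rules and adding the support until nothing changes. It includes the well-founded semantics \cite{VRS} and the Kripke-Kleene semantics as special cases.

\begin{example}\normalfont
A clearing house receives reports about guarantees and payments, and uses rules such as
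\[
\begin{array}{lcl}
\mathrm{solvent}(a)&\leftarrow&\mathrm{backs}(b,a)\wedge\mathrm{solvent}(b)\wedge\mathrm{pays}(c)\\
\mathrm{solvent}(b)&\leftarrow&\mathrm{backs}(a,b)\wedge\mathrm{solvent}(a)\\
\mathrm{pays}(a)&\leftarrow&\mathrm{solvent}(a).
\end{array}
\]
It is willing to assume solvency, but payments must be derived. Suppose that $a$ and $b$ back each other. While $\mathrm{pays}(c)$ is unknown, the assumption about $a$ is not confirmed and is withdrawn, after which the assumption about $b$ is withdrawn too. Once $\mathrm{pays}(c)$ has been derived, both assumptions are confirmed. This yields $\mathrm{pays}(a)$, which may allow another group of firms to be accepted.
\end{example}

The example shows two nested iterations. The inner one withdraws unconfirmed assumptions. The outer one adds knowledge and starts the inner one again. For a ground program of size $N$, each may have length proportional to $N$, and one pass over the rules costs $O(N)$ operations. Direct unrolling therefore has cubic size, whereas either iteration alone unrolls in quadratic size. The question is whether a better compiler can share the work of the successive hypothesis tests.

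All connectives of the framework, including negation, are monotone in the amount of knowledge available. A non-recursive program built from them is, up to a constant factor, a monotone Boolean circuit. In this model we show that essentially no sharing is possible. Fix a finite distributive bilattice of truth values, and let hypotheses leave the source atoms unknown. Then:
\begin{itemize}
\item every ground program of size $N$ can be compiled into a monotone circuit with $O(N^3)$ gates (Theorem~\ref{upper});
\item for every $\varepsilon>0$ there are programs of size $N$ for which every such circuit has $\Omega(N^{3-\varepsilon})$ conjunctions, even if disjunctions are free (Theorem~\ref{main}).
\end{itemize}
The hard programs can be taken to be negation-free, with a non-uniform hypothesis. They can also be taken to be Datalog programs with negation under the well-founded semantics. The circuit need not resemble the program in any way. The lower bound does not apply to evaluators that can test whether a value is unknown, or that choose their operations adaptively. Such evaluators compute the well-founded model in quadratic time (see \cite{LT}).

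Motivation for the question comes from knowledge compilation, where Bogaerts and Van den Broeck \cite{BV} obtain circuits of polynomial size by unrolling well-founded inductions. It also comes from the evaluation of nested fixpoints. The closest lower bound that we know is due to Parys \cite{Par}: one least and one greatest fixpoint of a monotone operator on $n$ bits require $\Omega(n^2/\log n)$ calls, if the operator is a black box. Our operator is given by a short explicit program, which the compiler may analyse and rewrite. A single least fixpoint can always be removed at quadratic cost; see Cavalar and Oliveira \cite{CO}. We know of no earlier lower bound above this quadratic threshold for the well-founded semantics or for B\"uchi games. The supercritical trade-offs of \cite{GMRS,dR} are related in spirit, but they bound the depth of small circuits.

The proof uses Razborov's approximation method \cite{Raz}, with probabilistic closure and robust sunflowers as in Rossman \cite{Ros}. Passing from a circuit to an adversary who controls a few variables is an idea from lifting theorems \cite{GGKS,LMMPZ}. Berkholz \cite{Ber} uses counters to slow down local propagation, and Eppstein \cite{Epp} uses a hidden random path against a fixed schedule of relaxations. What we add is a construction, and an invariant, under which the costs of these two kinds of delay multiply for arbitrary monotone circuits.

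Section 2 recalls the semantics and some probabilistic tools. Section 3 gives the cubic compilation and defines the hard programs. Section 4 proves the lower bound and its consequences, and Section 5 concludes.

\section{Preliminaries}

\subsection{Fitting programs and hypotheses}

Let $\mathcal B$ be a fixed finite nontrivial distributive bilattice with negation \cite{Fit}, for instance Belnap's four-valued logic. Its truth ordering has bottom $\Fa$, top $\Tr$ and operations $\wedge,\vee$. Its knowledge ordering $\le_k$ has bottom $\Un$, top $\Ov$ and operations $\otimes,\oplus$. These four operations and $\neg$ are monotone for $\le_k$. On $\{\Fa,\Un,\Tr\}$ the operations $\wedge,\vee,\neg$ are those of Kleene's logic.

A \emph{program} is a finite set of ground clauses $A\leftarrow\varphi_A$, one for each \emph{derived} atom $A$. The bodies are built from atoms and constants with the five connectives. Atoms without a clause are \emph{source} atoms. The \emph{size} of the program is the number of occurrences of atoms, constants and connectives.

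An \emph{interpretation} maps atoms to $\mathcal B$. We write $I\le J$, and call $I$ a \emph{part} of $J$, if $J(A)=I(A)$ whenever $I(A)\ne\Un$. Two interpretations are \emph{compatible} if they are parts of a common one. We write $\varphi\equiv_I\alpha$ if $J(\varphi)=\alpha$ for all $J\ge I$. A \emph{fact base} $F$ is an interpretation with value $\Un$ on all derived atoms. In this paper a \emph{hypothesis} $H$ is an interpretation with value $\Un$ on all source atoms.

\begin{definition}[after \cite{LSS}]
Fix a program, a fact base $F$ and a hypothesis $H$. For a source atom $A$, let $T(I)(A)=F(A)$. For a derived atom $A$, let $T(I)(A)=\alpha$ if $\varphi_A\equiv_I\alpha$, and $T(I)(A)=\Un$ if there is no such $\alpha$.

A part $J$ of $H$ is \emph{sound over} $I$ if it is compatible with $I$ and $J\le T(I\oplus J)$. The \emph{support} $s(I)$ is the greatest such part. The \emph{semantics} $sem^H(F)$ is the limit of the sequence
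\[
I_0=F,\qquad I_{h+1}=T(I_h)\oplus s(I_h).
\]
\end{definition}

Here $T$ retains the source facts, as it does when facts are read as clauses with constant bodies. The operator $T$ is monotone for $\le$, so sound parts are closed under $\oplus$ and the support exists. Moreover,
\begin{equation}\label{inv}
I_h\le T(I_h)\le I_{h+1}\quad\text{for all }h.
\end{equation}
Indeed, $I_0\le T(I_0)$. Assume $I_h\le T(I_h)$ and put $I'=I_h\oplus s(I_h)$. Both $T(I_h)$ and $s(I_h)$ are parts of $T(I')$, so they are compatible, and $I'\le I_{h+1}\le T(I')\le T(I_{h+1})$.

If there are $a$ derived atoms, the limit is therefore $I=I_a$. It satisfies $T(I)=I$ and $s(I)\le I$.

\subsection{Monotone circuits}

A \emph{monotone circuit} is an acyclic Boolean circuit with inputs, constants, and conjunctions and disjunctions of fan-in two. We identify an interpretation $I$ with the set of pairs $(A,\alpha)$ such that $I(A)=\alpha\ne\Un$.

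\begin{definition}[Compilation]
Let $P$ be a program with a distinguished derived atom $\goal$. A monotone circuit \emph{compiles} $(P,H)$ if it has an input for each pair $(A,\alpha)$, with $A$ a source atom and $\alpha\neq\Un$, and accepts a fact base $F$ exactly when $sem^H(F)(\goal)=\Tr$.
\end{definition}

\subsection{Probabilistic tools}

We use two published results.

\emph{Janson's inequality} \cite{JLR}. Let $W$ contain the elements of a finite set independently, and let $Y_1,Y_2,\dots$ be finitely many nonempty subsets. Put $\mu=\sum_i\Pr[Y_i\subseteq W]$ and $\Delta=\sum\Pr[Y_i\cup Y_j\subseteq W]$, the latter sum being over ordered pairs with $Y_i\cap Y_j\neq\emptyset$, including $i=j$. Then $W$ contains no $Y_i$ with probability at most $\exp(-\mu^2/(2\Delta))$.

\emph{The local lemma, in conditional form} \cite{HSS}. Consider events determined by finitely many independent variables, and let $0<\xi<1$. Suppose that each of finitely many bad events shares variables with at most $D$ others and has probability at most $\xi(1-\xi)^D$. Then with positive probability no bad event occurs. If an event $E$ shares variables with at most $D'$ bad events, then $\Pr[E\mid\text{no bad event}]\le(1-\xi)^{-D'}\Pr[E]$.

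The following is a weighted form of the robust sunflower lemma. Its proof follows the standard argument (see \cite{Ros,ALWZ}). When $S\subseteq Y$, we call $Y\setminus S$ the \emph{petal} of $Y$.

\begin{lemma}\label{sun}
Let $u,m\ge1$, $0<\gamma<1$ and $\lambda=2^{u+2}(um+\ln(1/\gamma))$. Let $\mathcal Y$ be a family of $u$-element subsets of a finite set whose elements have weights $p_e\in(0,1]$, and suppose that
\[
\sum_{Y\in\mathcal Y}\prod_{e\in Y}p_e>\lambda^u .
\]
Then there is a set $S$ with $|S|<u$ and the following property.
\begin{itemize}
\item[$(*)$] If $W$ contains each element $e$ independently with probability at least $p_e$, then with probability at least $1-\gamma$ there are $m$ members of $\mathcal Y$ that contain $S$ and whose petals are pairwise disjoint subsets of $W$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\theta=\lambda/2$ and
\[
\mu(S)=\sum_{Y\in\mathcal Y,\;Y\supseteq S}\ \prod_{e\in Y\setminus S}\frac{p_e}{2}.
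\]
Choose $S$ maximizing $\theta^{|S|}\mu(S)$. Since $\mu(\emptyset)>\theta^u$, we have $|S|<u$ and $\mu(S)>0$. By maximality, $\mu(S\cup R)\le\mu(S)/\theta$ for every nonempty $R$ disjoint from $S$.

We may assume that $W$ has probabilities exactly $p_e$. Obtain $W'$ from $W$ by deleting each element independently with probability $1/2$, and apply Janson's inequality to $W'$ and the petals. Grouping pairs of petals by their intersection $R$ gives $\Delta\le2^u\mu(S)^2/\theta$. Hence $W'$ contains no petal with probability at most $\exp(-\theta/2^{u+1})\le2^{-um}\gamma$.

If $W$ does not contain $m$ disjoint petals, then the union of a maximal disjoint collection has at most $um$ elements and meets every petal contained in $W$. This union is deleted entirely with probability at least $2^{-um}$. So this case has probability at most $\gamma$.
\end{proof}

\section{Compiling Hypothesis Testing}

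\subsection{A cubic construction}

The algorithm of \cite{LSS} first removes the assumptions that conflict with known facts, which is not a monotone step. The proof below shows that this step can be omitted.

\begin{theorem}\label{upper}
Let $P$ be a program of size $N$ with $a$ derived atoms, and let $H$ be a hypothesis. Then $(P,H)$ is compiled by a monotone circuit with $O(a^2N)=O(N^3)$ gates.
\end{theorem}

\begin{proof}
Let $X$ be any set of pairs $(A,\alpha)$ with $\alpha\ne\Un$. Let $X^-(A)$ be the $\oplus$ of the values paired with $A$, and let $X^+(A)$ be their $\otimes$. If there are no such values, these are $\Un$ and $\Ov$ respectively. Define
\[
\widehat T(X)=F\cup\{(A,\alpha): A\text{ derived},\ \alpha\ne\Un,\ X^+(\varphi_A)\le_k\alpha\le_kX^-(\varphi_A)\}.
\]
For each subformula $\psi$ and each $\beta\in\mathcal B$, take one wire for $\beta\le_kX^-(\psi)$ and one for $X^+(\psi)\le_k\beta$. Each is a monotone function of a bounded number of inputs or earlier wires. Thus $\widehat T$ has a monotone circuit of size $O(N)$. If $I$ is an interpretation, then $I^-=I$ and $I^+$ are the $\le_k$-least and $\le_k$-greatest interpretations $J\ge I$. Consequently $\widehat T(I)=T(I)$.

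Let $J$ be the greatest subset of $H$ with $J\subseteq\widehat T(I_h\cup J)$. It is obtained from $H$ by $a$ iterations of $Y\mapsto H\cap\widehat T(I_h\cup Y)$. We claim that $J=s(I_h)$. Since $J$ contains every sound part, it suffices to show that $J$ is compatible with $I_h$.

Suppose not. As $J$ is compatible with $I_0$, there is a least $l<h$ such that $I_{l+1}$ conflicts with $J$, say at $A$. The value $\alpha=I_{l+1}(A)$ differs from $H(A)$, so it was supplied by $T$, and $\varphi_A\equiv_{I_l}\alpha$. The set $X=I_h\cup J$ pairs every atom defined in $I_l$ with its value in $I_l$ and with no other value. Hence $I_l$ is a part of both $X^-$ and $X^+$, and $X^-(\varphi_A)=X^+(\varphi_A)=\alpha$. Now $(A,H(A))\in\widehat T(X)$ gives $H(A)=\alpha$, a contradiction.

Thus $I_{h+1}=\widehat T(I_h)\cup J$ is computed from $I_h$ with $O(aN)$ gates, and $a$ such stages suffice.
\end{proof}

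\subsection{The hard programs}

Fix an integer $r\ge2$ and put
\[
w=(5r^2)^r,\qquad K=2w(r+1).
\]
These are constants, while $n$ tends to infinity. Constants in asymptotic notation may depend on $r$, and $\tilde O$ hides a power of $\log n$ that may also depend on $r$. We write $[n]=\{1,\dots,n\}$.

A \emph{letter} is an element of $\Sigma=[K]\times[n]$. Its \emph{colour} is its first component, and $\Sigma_k$ is the set of letters of colour $k$. A \emph{node} is a word $x=x_1\cdots x_r\in\Sigma^r$, and $x_{\le i}$ is its prefix of length $i$. For a letter $b$, put
\[
x[0,b]=b\,x_1\cdots x_{r-1},\qquad x[i,b]=x_1\cdots x_{i-1}\,b\,x_{i+1}\cdots x_r\quad(1\le i\le r).
\]
A \emph{direction} is a pair $(i,k)$ with $0\le i\le r$ and $k\in[K]$.

The source atoms are $\base(x)$, $\tp(x)$ and $\link(x,i,b)$. The last is said to lead from $x$ to $x[i,b]$, and these are \emph{its nodes}. The only node of $\base(x)$ or $\tp(x)$ is $x$.

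The program $P_n$ has the following clauses, for all nodes $x$:
\begin{align*}
p(x)&\leftarrow\bigwedge_{k\in[K]}\bigvee_{b\in\Sigma_k}\big(\link(x,0,b)\wedge q(x[0,b])\big)\\
&\qquad\wedge\bigwedge_{i\in[r]}\bigwedge_{k\in[K]}\bigvee_{b\in\Sigma_k}\big(\link(x,i,b)\wedge p(x[i,b])\big),\\
q(x)&\leftarrow p(x)\vee\base(x),\\
\goal&\leftarrow\textstyle\bigvee_y\big(\tp(y)\wedge q(y)\big).
\end{align*}
Its hypothesis $H_n$ is $\Tr$ on the atoms $p(x)$ and $\Un$ elsewhere.

The Datalog program with negation $P'_n$ has the following rules, where rules with the same head are joined by $\vee$:
\[
\begin{array}{ll}
\mathrm{bad}(x)\leftarrow\bigwedge_{b\in\Sigma_k}\mathrm{off}(x,i,b)&\text{for each direction }(i,k),\\
\mathrm{off}(x,i,b)\leftarrow\neg\link(x,i,b)&\text{for }i\ge0,\\
\mathrm{off}(x,i,b)\leftarrow\mathrm{bad}(x[i,b])&\text{for }i\ge1,\\
\mathrm{off}(x,0,b)\leftarrow\neg q(x[0,b]),\\
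q(x)\leftarrow\neg\mathrm{bad}(x),\qquad q(x)\leftarrow\base(x),\\
\goal\leftarrow\tp(x)\wedge q(x).
\end{array}
\]
Its hypothesis $H'_n$ is $\Fa$ on all derived atoms. This gives the well-founded semantics \cite{LSS}, with unknown source atoms left undefined. Both programs have size $\Theta(n^{r+1})$.

\begin{definition}
Let $G$ be a set of source atoms and $Q$ a set of nodes. A set $X$ of nodes is \emph{self-supporting over} $Q$ if, for every $x\in X$ and every direction $(i,k)$, there is $b\in\Sigma_k$ such that $\link(x,i,b)\in G$ and
\[
x[i,b]\in Q\ \text{ if }i=0,\qquad x[i,b]\in X\ \text{ if }i\ge1.
\]
Call $Q$ \emph{closed} if it contains every $x$ with $\base(x)\in G$ and includes every set that is self-supporting over $Q$. Let $Q^*$ be the intersection of all closed sets, which is itself closed. Put $f_n(G)=1$ if $\tp(x)\in G$ for some $x\in Q^*$, and $f_n(G)=0$ otherwise.
\end{definition}

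\begin{lemma}\label{computes}
Let the fact base be $\Tr$ on $G$ and $\Un$ elsewhere. For both $(P_n,H_n)$ and $(P'_n,H'_n)$, the value of $\goal$ is $\Tr$ if $f_n(G)=1$ and is $\Un$ otherwise.
\end{lemma}

\begin{proof}
All stages take values in $\{\Fa,\Un,\Tr\}$, and $T$ evaluates the bodies in Kleene's logic. In $P_n$ no atom ever becomes false. In $P'_n$ no atom $q(x)$ becomes false, because $\base(x)$ is not false. By induction, $\goal$ never becomes false and no bad or off atom becomes true.

Let $Q_h$ be the set of $x$ with $I_h(q(x))=\Tr$. Let $X_h$ be the set of $x$ with $I_h(p(x))=\Tr$ in the first program, and with $I_h(\mathrm{bad}(x))=\Fa$ in the second. By (\ref{inv}), $X_h$ is self-supporting over $Q_h$. Also $Q_{h+1}=X_h\cup\{x:\base(x)\in G\}$. By induction $Q_h\subseteq Q^*$.

Now let $I_h$ be the limit, and let $X$ be self-supporting over $Q_h$. In $P_n$, the assumptions $p(x)$ for $x\in X$ form a sound part. In $P'_n$, a sound part is obtained by making false the atoms $\mathrm{bad}(x)$ for $x\in X$, together with the off atoms of the witnessing links. Compatibility holds by the first paragraph. Thus $X\subseteq X_h\subseteq Q_h$. So $Q_h$ is closed and equals $Q^*$, and the clause for $\goal$ gives the result.
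\end{proof}

\subsection{Two families of fact bases}

Put $\ell=n^{r-1}$ and $M=\lfloor n^{1-1/r}\rfloor$.

\paragraph{Accepted inputs.}
A \emph{slot} is a pair $(j,k)\in[\ell+r-1]\times[K]$. A \emph{chain} $L$ puts a letter $L(j,k)\in\Sigma_k$ in each slot. Its \emph{layers} are
\[
V_j=\{L(j,k_1)\,L(j+1,k_2)\cdots L(j+r-1,k_r):k_1,\dots,k_r\in[K]\},\qquad j\in[\ell].
\]
The chain is \emph{proper} if its layers are pairwise disjoint. The set $G_L$ consists of:
\begin{itemize}
\item the links with $i\ge1$ whose nodes lie in a common layer;
\item the links with $i=0$ that lead from $V_j$ to $V_{j-1}$, for some $j>1$;
\item the atoms $\base(x)$ for $x\in V_1$ and $\tp(x)$ for $x\in V_\ell$.
\end{itemize}
For $j>1$ the layer $V_j$ is self-supporting over $V_{j-1}$. Hence $f_n(G_L)=1$.

\paragraph{Rejected inputs.}
An \emph{outcome} $\omega$ consists of the following independent uniform choices. Each node $x$ receives a \emph{state} $\sigma(x)$, which is either the symbol \emph{free} or a direction. Each word $z$ of length between $1$ and $r$ receives a \emph{rank} $\rho(z)\in[2M]$. A node with direction $(i,k)$ is \emph{outward} if $i=0$ and \emph{inward} if $i\ge1$.

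The set $G_\omega$ contains $\base(x)$ exactly when $x$ is free, and $\tp(x)$ exactly when $x$ is not free. For $b\in\Sigma_k$ and $y=x[i,b]$, it contains $\link(x,i,b)$ exactly when at least one of the following holds:
\begin{itemize}
\item[(L1)] $\sigma(x)\ne(i,k)$;
\item[(L2)] $y$ is outward;
\item[(L3)] $y$ is inward, and either $i=0$ or $\rho(y_{\le i})>\rho(x_{\le i})$.
\end{itemize}

\begin{lemma}\label{reject}
$f_n(G_\omega)=0$ for every $\omega$.
\end{lemma}

\begin{proof}
It suffices to show that the set $Q$ of free nodes is closed. Let $X$ be self-supporting over $Q$. The links of $G_\omega$ that leave a non-free node in its own direction lead to non-free nodes. So $X$ contains no outward node.

If $X$ contains an inward node, choose such a node $x$ for which the vector $(\rho(x_{\le1}),\dots,\rho(x_{\le r}))$ is lexicographically greatest. Its direction $(i,k)$ has a witness $y\in X$, for which (L3) must hold. Then $y$ is inward, has the same prefixes as $x$ of length less than $i$, and has a greater rank at length $i$. This contradicts the choice of $x$. Hence $X\subseteq Q$.
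\end{proof}

\section{The Lower Bound}

\begin{proposition}\label{lower}
For all sufficiently large $n$, every monotone circuit that computes $f_n$ has more than $n^{3r-3}/(4r^2)$ conjunctions.
\end{proposition}

The idea is to measure how far a circuit has progressed along a chain. Within one layer, the ranks provide a counter that withstands about $n^{r-1}$ steps. A conjunction uses up part of this counter only if the layer meets a set of $\tilde O(1)$ nodes attached to that gate. A given node lies in a given layer with probability $n^{-r}$, so a typical layer withstands $n^{2r-2}$ conjunctions. The circuit then faces a full counter in a later layer, and there are $n^{r-1}$ layers.

Until the end of the proof, fix a monotone circuit for $f_n$ with at most $n^{3r-3}/(4r^2)$ conjunctions.

\subsection{Cores and positions}

\begin{definition}[Core]
A \emph{core} consists of at most $2w$ nodes, each labelled \emph{low}, \emph{current} or \emph{high}, and a set of source atoms whose nodes are among them, such that:
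\begin{itemize}
\item links with $i\ge1$ join nodes with the same label;
\item no link leads from a high node to a low node;
\item base atoms occur only on low nodes, and top atoms only on high nodes.
\end{itemize}
A \emph{subcore} is a core obtained by deleting nodes and atoms.
\end{definition}

The main example comes from a proper chain $L$, a set $X$ of at most $2w$ nodes of its layers, and an index $1<j<\ell$. Label a node of $X$ low, current or high according as the index of its layer is less than, equal to or greater than $j$. Take all atoms of $G_L$ whose nodes lie in $X$. This is a core, which we denote by $Z(X,j)$.

Put $t^*=M^r-2=\Theta(n^{r-1})$. A \emph{counter} is an integer $c\in\{0,\dots,t^*\}$. We write it in base $M$ with digits $c_1,\dots,c_r$, the first being the most significant. Let $i(c)$ be the largest $i$ with $c_i<M-1$. Adding $1$ to $c$ increases digit $i(c)$ by one, keeps the earlier digits and sets the later digits to zero.

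\begin{definition}[Position]
Let $0\le t\le t^*$. A \emph{position of level $t$} on a core $Z$ assigns a state to each node of $Z$, and a counter $c\le t$ to each non-free current node, so that:
\begin{itemize}
\item low nodes are free;
\item the directions $(i,k)$ of the non-free nodes have pairwise distinct colours $k$;
\item a current node with counter $c$ has a direction of the form $(i(c),k)$.
\end{itemize}
For a position $\pi$, the event $E(Z,\pi)$ consists of the outcomes $\omega$ such that:
\begin{itemize}
\item the nodes of $Z$ have the states assigned by $\pi$;
\item every atom of $Z$ belongs to $G_\omega$;
\item $\rho(x_{\le h})\le M+c_h$ for every current node $x$ with counter $c$ and every $h\in[r]$.
\end{itemize}
\end{definition}

This event may be empty. It depends only on the states of the nodes of $Z$ and on the ranks of their prefixes. The family $\mathcal E$ of all these events has size $n^{O(1)}$. Put $\eta=1/(n^{3r}|\mathcal E|)$.

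We attach an event $\Gamma_g$ to each gate $g$, in topological order. For an input or a constant, $\Gamma_g$ is the event that $g$ is true on $G_\omega$. For $g=g_1\vee g_2$, it is $\Gamma_{g_1}\cup\Gamma_{g_2}$. For $g=g_1\wedge g_2$, start with $\Gamma=\Gamma_{g_1}\cap\Gamma_{g_2}$. While some $E\in\mathcal E$ satisfies $0<\Pr[E\setminus\Gamma]\le\eta$, replace $\Gamma$ by $\Gamma\cup E$. Let $\Gamma_g$ be the result. Since every outcome has positive probability, each conjunction $g$ satisfies
\begin{equation}\label{closure}
E\in\mathcal E,\quad\Pr[E\setminus\Gamma_g]\le\eta\quad\Longrightarrow\quad E\subseteq\Gamma_g .
\end{equation}

The outcomes added at one conjunction have probability at most $|\mathcal E|\eta$. For an outcome that is never added, membership in $\Gamma_g$ agrees with the value of $g$ at every gate. By Lemma~\ref{reject}, the output gate therefore satisfies
\begin{equation}\label{small}
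\Pr[\Gamma_{\mathrm{out}}]\le1/n.
\end{equation}

\begin{definition}[Valid core]
A core $Z$ is \emph{$t$-valid at $g$} if $E(Z,\pi)\subseteq\Gamma_g$ for every position $\pi$ of level $t$ on $Z$.
\end{definition}

\begin{lemma}\label{basic}
At any gate the following hold.
\begin{enumerate}
\item If a subcore of $Z$ is $t$-valid, then $Z$ is $t'$-valid for all $t'\le t$.
\item A $0$-valid core without current nodes is $t^*$-valid.
\item If $Z(X,j)$ is $0$-valid and $j<j'<\ell$, then $Z(X,j')$ is $t^*$-valid.
\end{enumerate}
Moreover, for large $n$ no core is $0$-valid at the output gate.
\end{lemma}

\begin{proof}
The restriction of a position to a subcore is a position whose event contains the original event. This proves (1). Without current nodes there are no counters, which proves (2). In a position on $Z(X,j')$, all nodes in layers up to $j$ are free. Deleting its counters therefore gives a position of level $0$ on $Z(X,j)$, and can only enlarge the event. This proves (3).

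For the last statement, take any core. Make its low and current nodes free. Make its high nodes outward, with distinct colours that occur in no letter of a node of the core. This is possible because $K=2w+2wr$. These states alone put every atom of the core in $G_\omega$, the links by (L1). The event of this position thus has probability $\Omega(1)$, and by (\ref{small}) it is not contained in $\Gamma_{\mathrm{out}}$.
\end{proof}

\subsection{Reducing a core}

The \emph{marks} of a core $Z$ are the pairs $(h,x_h)$, where $x$ is a current node and $h\in[r]$. Let $d(Z)$ be their number. The \emph{code} of $Z$ is the set of its labelled nodes, its atoms and its marks. It determines $Z$ and has size $O(1)$. We give weight $1/(2M)$ to marks and weight $1$ to all other elements.

For a subset $S$ of a code, let $Z_S$ be the core formed by the labelled nodes in $S$ and by those atoms in $S$ whose nodes are all among them. It is a subcore of every core whose code contains $S$.

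\begin{lemma}\label{pluck}
There is an integer $m=\Theta(\log n)$ with the following property. Let $g$ be a conjunction, and let $\mathcal Z$ be a family of cores that are $t$-valid at $g$ and whose codes contain $S$.
\begin{itemize}
\item[(a)] If $t\ge1$ and the codes satisfy $(*)$ with the above weights and $\gamma=\eta/2$, then $Z_S$ is $(t-1)$-valid at $g$.
\item[(b)] If $Z_S$ has no current node and $m$ of the codes have pairwise disjoint petals, then $Z_S$ is $0$-valid at $g$.
\end{itemize}
\end{lemma}

\begin{proof}
We prove both parts together. Fix a position $\pi$ on $Z_S$, of level $t-1$ in case (a) and of level $0$ in case (b). Condition on the states of the nodes of $Z_S$ and on the ranks of their prefixes, in any way for which $E(Z_S,\pi)$ holds. By (\ref{closure}), it suffices to show that $\Gamma_g$ then has conditional probability at least $1-\eta$.

Call a letter \emph{old} if it occurs in a node of $Z_S$ or in a mark of $S$, and \emph{new} otherwise. For a new letter $b$, at most one node of $Z_S$ has a direction $(i,k)$ with $b\in\Sigma_k$. If there is one, call it $x^b$ and put $y^b=x^b[i,b]$. The prefixes of $y^b$ that contain $b$ are the \emph{$b$-prefixes}. Each has $b$ as its only new letter. Hence their ranks are not affected by the conditioning, and different letters $b$ have different $b$-prefixes.

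\emph{Step 1: choosing petals.} Consider each new $b$ for which $x^b$ exists and is current, say with counter $c$ and direction $(i,k)$. Expose the rank of $y^b_{\le i}$, and put the mark $(i,b)$ in $W$ exactly when
\begin{equation}\label{good}
\rho(y^b_{\le i})=M+c_i+1 .
\end{equation}
Put all other elements in $W$. The events (\ref{good}) are independent and have probability $1/(2M)$. In case (a), with probability at least $1-\eta/2$ there are $m$ cores in $\mathcal Z$ whose petals are disjoint subsets of $W$. In case (b), $W$ contains everything and such cores always exist. Condition on the exposed ranks and fix these $m$ cores.

Discard a core if its petal contains a labelled node made only of old letters, or an atom whose nodes all belong to $Z_S$. There are $O(1)$ such elements, so $O(1)$ cores are discarded. Call a node of a remaining core \emph{extra} if it is not a node of $Z_S$. A node can be extra in at most three of the cores, once with each label. We can therefore keep a constant fraction of the remaining cores so that their sets of extra nodes are pairwise disjoint.

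\emph{Step 2: extending the position.} Let $Z$ be a core that was kept. An extra node $y$ is \emph{called} if $Z$ contains an atom $\link(x,i,b)$ leading to $y$ from a node $x$ of $Z_S$ whose direction is $(i,k)$, with $b\in\Sigma_k$. Since $y$ contains a new letter, $b$ is its unique new letter, $x=x^b$ and $y=y^b$. By the definitions of cores and positions, there are only three possibilities:
\begin{itemize}
\item $x$ and $y$ are both high;
\item $x$ is high, $y$ is current and $i=0$;
\item $x$ and $y$ are both current and $i\ge1$.
\end{itemize}

Extend $\pi$ to $Z$ as follows. Make every extra high node outward. Make a called current node $y^b$ inward, with counter $0$ if $x^b$ is high, and with counter $c+1$ if $x^b$ is current with counter $c$. The counter determines the first component of its direction. Make all other extra nodes free. Give the new directions distinct colours, which are not used by the directions of $\pi$ and occur in no letter of a node of $Z$. There are enough colours because $K=2w+2wr$. The result is a position $\pi_Z$ of level $t$.

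Say that $Z$ \emph{succeeds} if its extra nodes have the states assigned by $\pi_Z$ and, for each called current node $y^b$, all unexposed $b$-prefixes have rank at most $M$. We check that success implies $E(Z,\pi_Z)$.

First consider the rank bounds for a called current node $y^b$. If $x^b$ is high, all prefixes of $y^b$ are unexposed $b$-prefixes, so the bounds for counter $0$ hold. Suppose that $x^b$ is current, with counter $c$ and $i=i(c)$. The mark $(i,b)$ lies in the code of $Z$ and not in $S$. It therefore lies in $W$, and (\ref{good}) holds. The shorter prefixes of $y^b$ are prefixes of $x^b$, and the longer ones have rank at most $M$. These are the bounds for counter $c+1$. In addition, $\rho(y^b_{\le i})>M+c_i\ge\rho(x^b_{\le i})$.

Next consider the atoms. Those of $Z_S$ belong to $G_\omega$ by the conditioning. Every other atom of $Z$ has an extra node, since $Z$ was not discarded. Base and top atoms on extra nodes belong to $G_\omega$ by the choice of states. A link that leaves an extra node satisfies (L1), by the choice of colours. A link from a node of $Z_S$ to an extra node satisfies (L1) unless it calls that node. If it does, it satisfies (L2) when the called node is high and (L3) when it is current.

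\emph{Step 3: the probability of success.} Success prescribes $O(1)$ states and bounds $O(1)$ unexposed ranks by $M$, so it has probability $\Omega(1)$. Different kept cores have disjoint sets of extra nodes, and hence involve different letters $b$. Their successes are therefore independent. Since $\ln(1/\eta)=O(\log n)$, we can choose $m=\Theta(\log n)$ so that some core $Z$ succeeds with probability at least $1-\eta/2$. In that case $\omega\in E(Z,\pi_Z)\subseteq\Gamma_g$. The total probability of failure is at most $\eta$.
\end{proof}

For $t\ge1$, call a core \emph{$t$-critical at $g$} if it is $t$-valid at $g$ and no subcore with fewer nodes is $(t-1)$-valid at $g$.

\begin{lemma}\label{critical}
For every conjunction $g$ and every $1\le t\le t^*$,
\[
\sum_{Z\ t\text{-critical at }g}M^{-d(Z)}=\tilde O(1).
\]
\end{lemma}

\begin{proof}
Consider the $t$-critical cores whose codes have a given size $u\ge1$. Let $\lambda=O(\log n)$ be as in Lemma~\ref{sun}, with $\gamma=\eta/2$. Suppose that the sum of $(2M)^{-d(Z)}$ over these cores exceeds $\lambda^u$. Lemmas \ref{sun} and \ref{pluck}(a) then give a $(t-1)$-valid core $Z_S$ that is a subcore of at least $m$ of them. Only $O(1)$ cores have the same nodes as $Z_S$. So one of these $m$ cores has more nodes than $Z_S$, and is not critical. This is a contradiction. Finally, $u$ and $d(Z)$ are bounded by constants, and the empty core contributes at most $1$.
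\end{proof}

\begin{lemma}\label{focus}
For every conjunction $g$ there is a set $J_g$ of $\tilde O(1)$ nodes with the following property. If $Z$ is $0$-valid at $g$ and no current node of $Z$ lies in $J_g$, then some subcore of $Z$ without current nodes is $0$-valid at $g$.
\end{lemma}

\begin{proof}
Call a $0$-valid core \emph{anchored} if all its $0$-valid subcores, including itself, have a current node. Take a maximal family of anchored cores whose sets of current nodes are pairwise disjoint. Let $J_g$ be the union of these sets. By maximality, every anchored core has a current node in $J_g$.

It remains to bound the size of the family. Suppose that more than $\lambda^u$ of its codes have the same size $u$, with $\lambda$ as above. Lemma~\ref{sun}, with all weights equal to $1$, gives a set $S$ contained in $m$ of these codes, with disjoint petals. As $m\ge2$, the core $Z_S$ has no current node. By Lemma~\ref{pluck}(b) it is $0$-valid, although it is a subcore of an anchored core. This contradiction shows that the family has size $\tilde O(1)$.
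\end{proof}

\subsection{Choosing the chain}

The critical cores and the sets $J_g$ depend only on the circuit. We now choose a chain that avoids them as far as necessary.

Cut a topological ordering of the gates into consecutive \emph{blocks}, numbered $\beta=1,2,\dots$, each with at most $n^{2r-2}$ conjunctions. At most $\ell/(4r^2)+1$ blocks are needed. The \emph{candidates} of block $\beta$ are the $r$ indices
\[
\beta r^2+hr,\qquad0\le h<r.
\]
For large $n$ they lie strictly between $1$ and $\ell$. All candidates of a block are smaller than those of the next block.

\begin{lemma}\label{chain}
For large $n$ there is a proper chain with the following properties.
\begin{enumerate}
\item No core $Z(X,j)$ with $w<|X|\le2w$ is $t$-critical at a conjunction, for any $t$.
\item Each block $\beta$ has a candidate $j_\beta$ such that $J_g\cap V_{j_\beta}\ne\emptyset$ for at most $t^*/w$ conjunctions $g$ of the block.
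\end{enumerate}
\end{lemma}

\begin{proof}
Fill the slots independently and uniformly. For $j<j'$, a common node of $V_j$ and $V_{j'}$ with colours $k_1,\dots,k_r$ requires
\[
L(j+h-1,k_h)=L(j'+h-1,k_h)\qquad(h=1,\dots,r).
\]
The slot on the right of each equation occurs neither on its left nor in an earlier equation. So the bad event $V_j\cap V_{j'}\ne\emptyset$ has probability at most $K^rn^{-r}$.

An event that depends on $O(1)$ slots shares slots with $O(\ell)$ bad events. For $\xi=2K^rn^{-r}$ we have $(1-\xi)^{O(\ell)}=1-O(1/n)$. By the local lemma, proper chains exist, and conditioning on properness multiplies the probability of such an event by at most $2$. We cover the failures of (1) and (2) by events that each depend on $O(1)$ slots. It suffices to show that their unconditional probabilities sum to $o(1)$.

\emph{Property 1.} Fix a core $Z$ with more than $w$ nodes. A \emph{placement} assigns a layer index to each of its nodes, the same index to all current nodes. If $Z$ has the form $Z(X,j)$, then for some placement every node lies in its assigned layer. This event prescribes the letters in $r$ slots for each node. Ignore placements with inconsistent prescriptions. For any other placement the probability is $n^{-\nu}$, where $\nu$ is the number of slots used. A node is determined by its $r$ slots, so $\nu^r>w$, that is, $\nu>5r^2$.

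Join two nodes if their assigned indices differ by less than $r$. Suppose that the resulting graph has $e$ components. They use disjoint sets of slots, of sizes $\nu_1,\dots,\nu_e\ge r$. Number them so that the current nodes, if there are any, lie in the first. Distinct marks use distinct slots, so $d(Z)\le\nu_1$. From $M\le n^{1-1/r}$ and $\ell=n^{r-1}$ we get
\[
M^{d(Z)}n^{-\nu_1}\le n^{-\nu_1/r},\qquad\ell\,n^{-\nu_h}\le n^{-\nu_h/r}\quad(2\le h\le e).
\]
Multiplying these inequalities gives
\[
\ell^e n^{-\nu}\le\ell\,n^{-\nu/r}M^{-d(Z)}\le\ell\,n^{-5r}M^{-d(Z)}.
\]
There are $O(\ell^e)$ placements with $e$ components, and $e\le2w$. Hence the probabilities for all placements of $Z$ sum to $O(\ell\,n^{-5r}M^{-d(Z)})$. Now sum over critical cores using Lemma~\ref{critical}, over fewer than $n^{3r}$ conjunctions, and over at most $n^{r-1}$ levels $t$. The total is $\tilde O(n^{-2})$.

\emph{Property 2.} A given node lies in $V_j$ with probability $n^{-r}$. By Lemma~\ref{focus}, the expected number of conjunctions $g$ in a block with $J_g\cap V_j\ne\emptyset$ is $\tilde O(n^{r-2})$. By Markov's inequality, this number exceeds $t^*/w=\Theta(n^{r-1})$ with probability $\tilde O(1/n)$. The layers of the $r$ candidates use disjoint sets of slots, so all of them fail with probability $\tilde O(n^{-r})$. The sum over all blocks is $\tilde O(1/n)$.
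\end{proof}

\subsection{The main theorem}

\begin{proof}[Proof of Proposition~\ref{lower}]
Fix a chain $L$ as in Lemma~\ref{chain}. Say that a gate is \emph{$(j,t)$-certified} if some core $Z(X,j)$ with $|X|\le w$ is $t$-valid at it.

We first record a shrinking procedure. Suppose that $Z(X,j)$ is $t$-valid at a conjunction, with $|X|\le2w$ and $t\ge w$. If $|X|>w$, this core is not critical. By Lemma~\ref{basic}(1), $Z(X',j)$ is then $(t-1)$-valid for some proper subset $X'$ of $X$. After at most $w$ such steps we obtain a subset of $X$ of size at most $w$ whose core is $(t-w)$-valid.

We now go through the gates in order. In block $\beta$ we use $j=j_\beta$, and we maintain a level $t\ge0$ with the following invariant:
\begin{quote}
every gate treated so far that is true on $G_L$ is $(j,t)$-certified.
\end{quote}
At the start of each block we set $t=t^*$. This preserves the invariant by Lemma~\ref{basic}(1) and (3), because $j$ increases. Let $g$ be the next gate, and suppose that it is true on $G_L$.

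\begin{itemize}
\item If $g$ is an input, let $X$ consist of the nodes of its atom. This atom belongs to $Z(X,j)$, so the core is valid at every level. If $g$ is the constant $1$, take $X=\emptyset$.

\item If $g$ is a disjunction, use the core of a true argument.

\item If $g$ is a conjunction, let $X$ be the union of the sets that certify its two arguments. Then $|X|\le2w$, and $Z(X,j)$ is $t$-valid at both arguments and hence at $g$. There are two cases.

Suppose that $J_g\cap V_j=\emptyset$. By Lemmas \ref{focus} and \ref{basic}, there is $X'\subseteq X\setminus V_j$ such that $Z(X',j)$ is $t^*$-valid at $g$. Shrink this core. The result still has no current node, so it is again $t^*$-valid by Lemma~\ref{basic}(2). We leave $t$ unchanged.

Suppose that $J_g\cap V_j\ne\emptyset$. Shrink $Z(X,j)$ and replace $t$ by $t-w$. This case occurs at most $t^*/w$ times in the block, so $t\ge w$ holds each time it occurs. Earlier gates remain certified at the lower level.
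\end{itemize}

The output gate is true on $G_L$, so it has a $0$-valid core. This contradicts the last statement of Lemma~\ref{basic}.
\end{proof}

\begin{theorem}\label{main}
For every $\varepsilon>0$ and all sufficiently large $N$, there are a program $P$ of size at most $N$ and a hypothesis $H$ such that every monotone circuit compiling $(P,H)$ has $\Omega(N^{3-\varepsilon})$ conjunctions. One may take either
\begin{enumerate}
\item a negation-free program and a hypothesis with values in $\{\Un,\Tr\}$, or
\item a Datalog program with negation under the well-founded semantics, with unknown source atoms left undefined.
\end{enumerate}
The bound holds even if the circuit has to be correct only on fact bases with values in $\{\Un,\Tr\}$. Consequently, the worst-case number of gates needed to compile a program of size at most $N$ is $N^{3-o(1)}$.
\end{theorem}

\begin{proof}
Choose $r\ge2$ with $6/(r+1)\le\varepsilon$. Take the largest $n$ for which $P_n$, respectively $P'_n$, has size at most $N$. Then $N=\Theta(n^{r+1})$. In a compiling circuit, set the inputs $(A,\alpha)$ with $\alpha\ne\Tr$ to $0$. By Lemma~\ref{computes} the resulting circuit computes $f_n$. By Proposition~\ref{lower} it has $\Omega(n^{3r-3})=\Omega(N^{3-6/(r+1)})$ conjunctions. The last assertion follows together with Theorem~\ref{upper}.
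\end{proof}

A program is \emph{non-recursive} if its derived atoms can be ordered so that each body mentions only source atoms and earlier derived atoms. Such a program may use all five connectives, all constants of $\mathcal B$, and auxiliary derived atoms.

\begin{corollary}
Let $(P,H)$ be as in Theorem~\ref{main}. Suppose that a non-recursive program over $\mathcal B$, with any hypothesis on its derived atoms, gives $\goal$ the same value as $(P,H)$ on all fact bases with values in $\{\Un,\Tr\}$. Then it has size $\Omega(N^{3-\varepsilon})$.
\end{corollary}

\begin{proof}
The semantics is a fixpoint of $T$. For a non-recursive program it is therefore obtained by evaluating each clause once, in order. Using the circuit for $\widehat T$ from Theorem~\ref{upper} on each clause gives a compiling circuit of linear size.
\end{proof}

The result can also be stated without logic programs. Consider a two-player game on a finite directed graph with a start vertex, some terminal vertices and a set of target vertices. The \emph{B\"uchi player} wins an infinite play if it visits the targets infinitely often. An input bit for each terminal says whether he wins the plays that end there. Whether he has a winning strategy is a monotone function of these bits.

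\begin{corollary}
For every $\varepsilon>0$ there are B\"uchi games with $O(N)$ vertices and edges for which this function requires monotone circuits of size $\Omega(N^{3-\varepsilon})$.
\end{corollary}

\begin{proof}
Take the graph of the atoms and subformulas of $P_n$, starting at $\goal$, with the source atoms as terminals and the atoms $q(x)$ as targets. The B\"uchi player moves at conjunctions and his opponent at disjunctions. Let $G$ be the set of terminals won by the opponent. By the usual fixpoint description of these games \cite{GTW}, her winning region is a least fixpoint in the atoms $q(x)$ of a greatest fixpoint in the atoms $p(x)$. So she wins from $q(x)$ exactly when $x\in Q^*$, and from $\goal$ exactly when $f_n(G)=1$. The function of the B\"uchi player is thus the dual of $f_n$. Exchanging conjunctions with disjunctions, and $0$ with $1$, shows that it has the same monotone circuit size as $f_n$.
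\end{proof}

\section{Concluding remarks}

We have shown that compiling the hypothesis founded semantics into monotone circuits has worst-case exponent exactly three, over a fixed finite distributive bilattice and with no assumptions on the source facts. Closing under the rules, or computing one support, takes only quadratically many gates. The third factor is the cost of testing the hypothesis again as knowledge grows, and the doubly nested iteration of \cite{LSS} is optimal in this model up to a factor $N^{o(1)}$.

The proof relies on source facts being allowed to stay unknown. It gives no lower bound for Boolean circuits with negation on complete fact bases. Its constants also grow quickly with $1/\varepsilon$. We do not know whether $N^3/(\log N)^{O(1)}$ gates are necessary, or whether the bound $O(a^2N)$ is nearly tight when the number $a$ of derived atoms is much smaller than $N$.

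\end{document}
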